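\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[Which steering parameters make the A-S-HLWB algorithm converge?]
{Which steering parameters make the alternating simultaneous
Halpern--Lions--Wittmann--Bauschke algorithm converge?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The alternating simultaneous HLWB algorithm of Censor, Mansour and Reem seeks a
best approximation pair for two disjoint intersections of convex sets. For compact
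sets with a unique such pair, every sequence of steering parameters gives
convergence. We show that without uniqueness the choice matters. For parameters
with $\tau_{t+1}-\tau_t=O(\tau_t^2)$, the algorithm converges on all problems with
$C^{1,\nu}$ boundaries and Slater points if and only if one explicit series, formed
from the parameters and the sweep lengths, is finite. With the original sweep
lengths, $\tau_t=2/(t+3)$ succeeds, while the standard choice $\tau_t=1/(t+2)$ fails
for three $C^\infty$ convex bodies in $\R^4$. Whenever the series diverges, any
prescribed continuum can be made the set of accumulation points, from all starting
points at once. Without Slater points this can be done for any steering parameters
and any sweep lengths.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Background:}
Let $A=\bigcap_{i=1}^I A_i$ and $B=\bigcap_{j=1}^J B_j$ be disjoint nonempty
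intersections of closed convex sets in a Euclidean space. By the theorem of Cheney
and Goldstein \cite{CG}, alternating projections onto $A$ and $B$ find a pair
$(a,b)\in A\times B$ at minimal distance whenever such a \emph{best approximation
pair} exists. Often only the projections onto the $A_i$ and $B_j$ are available.
Censor, Mansour and Reem \cite{CMR} therefore replace the $k$th projection onto $A$
by the steps $t=0,\dots,k$ of the simultaneous Halpern--Lions--Wittmann--Bauschke
(HLWB) iteration, and treat $B$ in the same way. This is the A-S-HLWB algorithm.
They prove its convergence for compact sets with a unique best approximation pair.

The HLWB iteration depends on steering parameters $\tau_t$. All admissible choices
give the same limit, both for that iteration and in the theorem of \cite{CMR}. We
ask whether they remain interchangeable when there are many best approximation
pairs, and, if not, \emph{which steering parameters are the right ones}.

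They are not interchangeable, because a truncated HLWB sweep can displace its input
slightly along the solution set. Let the $k$th sweep use the steps $t=0,\dots,q_k$,
so that $q_k=k$ in \cite{CMR}. Suppose that the sets have $C^{1,\nu}$ boundaries,
$0<\nu\le1$, and that $A$ and $B$ have interior points (Slater's condition). Our
main result, Theorem~\ref{thm:main}, says that if $\tau_{t+1}-\tau_t=O(\tau_t^2)$,
then the algorithm converges on all such problems exactly when
\begin{equation}\label{eq:intro}
\sum_{k=0}^\infty\ \sum_{t=0}^{q_k-1}\tau_t^{2+\nu}\prod_{l=t+1}^{q_k-1}(1-\tau_l)
<\infty .
\end{equation}
For $q_k=k$ and $\tau_t=c(t+t_0)^{-p}$ this means that either $1/(1+\nu)<p<1$, or
$p=1$ and $c>1$. Thus the parameters can decay too slowly, and they can also decay
too quickly. The harmonic sequence, which is the example offered in \cite{CMR}, lies
just outside the good range.

When \eqref{eq:intro} fails, every continuum occurs as the set of accumulation
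points. If Slater's condition is dropped, this happens for all steering parameters,
however fast $q_k$ grows (Theorem~\ref{thm:continuum}). In particular, the question
in \cite[Section~7]{CMR} of whether uniqueness can be removed has a negative answer.

The closest earlier convergence result without uniqueness is that of Aharoni, Censor
and Jiang \cite{ACJ}. It concerns polyhedra and sequential sweeps, and assumes
$\sup_{k_0}\sum_{k>k_0}\prod_{q_{k_0}<t\le q_k}(1-\tau_t)<\infty$. For harmonic
parameters this forces geometric growth of $q_k$, whereas \eqref{eq:intro} becomes
$\sum_k1/(q_k+1)<\infty$. Their proof already uses products of the factors $1-\tau_t$
to bound sideways motion, but it does not show that any such condition is needed.
Other methods for the problem are studied in \cite{BSW}, conditions for uniqueness in
\cite{RC}, and rates for a single HLWB run in \cite{BGBS}. When $q_k=k$, such rates
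cannot reduce the matter to summable errors, because the errors are not summable
(Remark~\ref{rem:anchor}).

Our convergence proof compares the iterates with a moving point of finite total
displacement, an idea familiar from Attouch and Cominetti \cite{AC}. Our examples
use nested convex sets, as do those of Bolte and Pauwels \cite{BP}. Successive
perturbations whose minimizing sets shrink to a segment are used in \cite{Nes} for
Nesterov's dynamics. Other nonconvergence results for projection methods appear in
\cite{BN,CRW}. The new ingredients here are upper and lower estimates, of the same
order, for the effect of one sweep (Propositions~\ref{prop:upper}
and~\ref{prop:lower}).

\subsection{Paper layout:}
Section~\ref{sec:prelim} fixes notation and recalls two theorems.
Section~\ref{sec:alg} introduces the algorithm and the series \eqref{eq:intro}.
Sections~\ref{sec:upper} and~\ref{sec:lower} contain the two estimates for one sweep.
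Section~\ref{sec:acc} constructs problems with prescribed accumulation points.
The criterion is proved in Section~\ref{sec:conv}, and Section~\ref{sec:end} records
what remains open.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\cH$ is a Euclidean space. We write $P_S$ for the projection onto a
nonempty closed convex set $S$, $d(\cdot,S)$ for the distance from $S$, $B[0,R]$ for
the closed ball of radius $R$, $K^\circ$ for the polar of a cone $K$, and
$r_+:=\max\{r,0\}$. A \emph{continuum} is a nonempty compact connected set.

\begin{defn}
A \emph{problem} consists of two finite families $\cA=\{A_i\}$ and $\cB=\{B_j\}$ of
closed convex subsets of $\cH$, whose intersections $A$ and $B$ are nonempty and
disjoint, and of positive weights $(\alpha_i)$ and $(\beta_j)$, each summing to $1$.
For $\nu\in(0,1]$, the problem is \emph{$\nu$-smooth} if the boundaries of all $A_i$
and $B_j$ are locally of class $C^{1,\nu}$, both $A$ and $B$ have interior points,
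and a best approximation pair exists. The sets need not be bounded.
\end{defn}

\begin{defn}
A \emph{steering sequence} is a sequence $\tau=(\tau_t)_{t\ge0}$ in $(0,1)$ with
$\tau_t\to0$, $\sum\tau_t=\infty$ and $\sum|\tau_{t+1}-\tau_t|<\infty$. It is
\emph{regular} if $\tau_{t+1}-\tau_t=O(\tau_t^2)$. A \emph{schedule} is a
nondecreasing sequence of nonnegative integers $q_k\to\infty$.
\end{defn}

With the family $\cA$ we associate
\[
T:=\sum_i\alpha_iP_{A_i},\qquad f:=\tfrac12\sum_i\alpha_i\,d(\cdot,A_i)^2 .
\]
The function $f$ is convex and $\nabla f=\mathrm{Id}-T$ is $1$-Lipschitz. The
simultaneous HLWB iteration with anchor $x$ is
\begin{equation}\label{eq:sweep}
z^0:=x,\qquad z^{t+1}:=\tau_tx+(1-\tau_t)Tz^t .
\end{equation}

\begin{thm}[{\cite[Corollary 30.2]{BC}}]\label{thm:HLWB}
For every steering sequence and every $x\in\cH$, the sequence \eqref{eq:sweep}
converges to $P_Ax$.
\end{thm}

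\begin{thm}[{\cite[Theorems 2 and 4]{CG}}]\label{thm:CG}
The set $E$ of points of $B$ nearest to $A$ is the fixed point set of $P_BP_A$. If
$E\ne\emptyset$, then for each $x\in\cH$ the sequence $(P_BP_A)^jx$ converges to a
point of $E$.
\end{thm}

\section{The algorithm and its drift series}\label{sec:alg}

Fix steering sequences $\tau^{\cA},\tau^{\cB}$ and a schedule $(q_k)$. Put
$Q^{\cA}_q(x):=z^{q+1}$, where \eqref{eq:sweep} is run with $\tau=\tau^{\cA}$, and
define $Q^{\cB}_q$ analogously. Given a starting point $b^0\in\cH$, the
\emph{A-S-HLWB algorithm} generates
\begin{equation}\label{eq:alg}
a^k:=Q^{\cA}_{q_k}(b^k),\qquad b^{k+1}:=Q^{\cB}_{q_k}(a^k).
\end{equation}

\begin{rem}\label{rem:anchor}
The anchor is fixed during each sweep, as in the definition of the operator
$\widehat Q$ in \cite[Section~5]{CMR}. That operator is also displayed there as
$\prod_{t\le q}(\tau_t\mathrm{Id}+(1-\tau_t)T)$, which is a different map. Indeed,
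for a family consisting of one set $S$, induction gives
\begin{equation}\label{eq:single}
Q_q=\tau_q\mathrm{Id}+(1-\tau_q)P_S,
\end{equation}
while the product has $\tau_0\cdots\tau_q$ in place of $\tau_q$. We use the anchored
operator, which is the one covered by Theorem~\ref{thm:HLWB}. Formula
\eqref{eq:single} also shows that $\sum_q\|Q_qx-P_Sx\|=\infty$ for $x\notin S$.
\end{rem}

The next lemma is a version of the compactness arguments of \cite{ACJ,CMR}.

\begin{lem}\label{lem:basic}
Suppose that $E\neq\emptyset$.
\begin{enumerate}
\item[(i)] The maps $Q_q^{\cA}$ are nonexpansive, fix each point of $A$, and tend to
$P_A$ uniformly on bounded sets. The analogous statement holds for $\cB$.
\item[(ii)] For each bounded set $S$ and each $\delta>0$ there are $j\ge1$ and $\eta>0$
such that $d(x^j,E)\le\delta$ whenever $x^0\in S$ and
$\|x^{i+1}-P_BP_Ax^i\|\le\eta$ for $0\le i<j$.
\item[(iii)] If $(b^k)$ is bounded, then $d(b^k,E)\to0$ and $a^k-P_Ab^k\to0$, and the
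accumulation points of $(a^k)$ form a continuum.
\end{enumerate}
\end{lem}

\begin{proof}
Pointwise convergence of $1$-Lipschitz maps on $\cH$ is uniform on bounded sets.
Hence (i) follows from induction in \eqref{eq:sweep} and Theorem~\ref{thm:HLWB}.
Likewise, Theorem~\ref{thm:CG} gives $j$ with $d((P_BP_A)^jx,E)\le\delta/2$ on $S$,
and then $\eta=\delta/(2j)$ works in (ii). In (iii), part (i) gives
$a^k-P_Ab^k\to0$ and $b^{k+1}-P_BP_Ab^k\to0$, so $d(b^k,E)\to0$ by (ii). Since
$\|P_BP_Ab^k-b^k\|\le2d(b^k,E)$, the increments of $(b^k)$ and $(a^k)$ tend to zero.
The accumulation points of a bounded sequence with this property form a continuum.
\end{proof}

\begin{defn}
For a steering sequence $\tau$ and $\nu\in(0,1]$, let $e_0:=0$ and
$e_{t+1}:=(1-\tau_t)e_t+\tau_t^{2+\nu}$, that is,
\begin{equation}\label{eq:e}
e_q=\sum_{t=0}^{q-1}\tau_t^{2+\nu}\prod_{l=t+1}^{q-1}(1-\tau_l).
\end{equation}
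The \emph{drift series} of $\tau$ for the schedule $(q_k)$ is
$D_\nu(\tau):=\sum_ke_{q_k}$.
\end{defn}

\begin{lem}\label{lem:rec}
If $M,\eta\ge0$ and the real numbers $y_t$ satisfy
$y_{t+1}\le(1-\tau_t)y_t+M\tau_t^{2+\nu}+\eta\tau_t$, then
$y_t\le(M+|y_0|/e_1)e_t+\eta$ for $t\ge1$. If $\tau$ is regular, then there is $C$
with $\tau_t^{1+\nu}+e_{t+1}\le Ce_t$ for $t\ge1$.
\end{lem}

\begin{proof}
The first assertion follows by induction from $t=1$. For regular $\tau$ we have
$\tau_{t+1}^{1+\nu}\le(1+O(\tau_t))\tau_t^{1+\nu}$, so it applies to
$y_t=\tau_t^{1+\nu}$ with $\eta=0$. Finally, $e_{t+1}\le e_t+\tau_t^{1+\nu}$.
\end{proof}

\section{An upper estimate for one sweep}\label{sec:upper}

In this section $(a,b)$ is a best approximation pair of a $\nu$-smooth problem, and
$\tau=\tau^{\cA}$ is regular. Constants $C$ depend only on these data and may change
from line to line. We show that $Q_q^{\cA}$ obeys a distance inequality like that of a
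projection onto a translated polyhedral cone. The translation is of order $\tau_q$,
but the error is only of order $e_q$.

Translate so that $a=0$, and put $v:=b-a$. Let $I_0$ be the set of indices $i$ with
$a\in\partial A_i$, and let $n_i$ be the corresponding outer unit normals. Since $A$
has interior points, there is $\bar z$ with $\ip{n_i}{\bar z}\le-1$ for all $i\in I_0$,
and the normal cone of $A$ at $a$ is generated by the $n_i$. This cone contains $v$. Put
\[
K:=\{c\in\cH\mid \ip vc\ge0,\ \ip{n_i}c\le0\text{ for all }i\in I_0\},\qquad
f_0(z):=\tfrac12\sum_{i\in I_0}\alpha_i\ip{n_i}z_+^2 .
\]
Then $f_0\le f$. The function $f_0-\ip v\cdot$ is bounded below, because $v$ is a
nonnegative combination of the $n_i$. It is quadratic on each of finitely many
polyhedra covering $\cH$, and a quadratic function which is bounded below on a
polyhedron attains its infimum there \cite{FW}. Let $u$ be a minimizer of
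$f_0-\ip v\cdot$, with minimum value $-\gamma\le0$, and define
\[
F(z,\varepsilon):=\frac{f(z)}{\varepsilon}-\ip vz+\gamma\varepsilon
\quad(\varepsilon>0),\qquad
\varepsilon_t:=\frac{\tau_t}{1-\tau_t},\qquad
\bar\varepsilon:=\sup_t\varepsilon_t<\infty .
\]

\begin{lem}\label{lem:F}
There are $C_1>0$ and $\delta_0\in(0,1]$, with $C_1\delta_0\le1$, such that:
\begin{enumerate}
\item[(i)] $F(z,\varepsilon)\ge0$ and $d(z,K)\le C_1(F(z,\varepsilon)+\varepsilon)$
for all $z\in\cH$ and $\varepsilon>0$.
\item[(ii)] For each $c\in K$ with $\|c\|\le\delta_0$ there is $\hat c$ with
$\|\hat c-c\|\le C\|c\|^{1+\nu}$ and
\[
F(\varepsilon u+\hat c,\varepsilon)\le C(\varepsilon^{1+\nu}+\|c\|^{1+\nu})
\qquad(0<\varepsilon\le\bar\varepsilon).
\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) We have
$F(z,\varepsilon)\ge\varepsilon\,(f_0(z/\varepsilon)-\ip v{z/\varepsilon}+\gamma)\ge0$.
The identity
$F(z,\varepsilon)=F(z,2\varepsilon)+f(z)/(2\varepsilon)-\gamma\varepsilon$ now gives
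$f(z)\le2\varepsilon F(z,\varepsilon)+2\gamma\varepsilon^2$. Hence
$\ip{n_i}z_+\le C\sqrt{f(z)}\le C(F(z,\varepsilon)+\varepsilon)$. Also
$-\ip vz\le F(z,\varepsilon)$. By Hoffman's theorem \cite{Hof}, $d(z,K)$ is at most
a constant times the largest violation of the inequalities defining $K$. This proves (i).

(ii) Write $\partial A_i$ locally as a graph over its tangent hyperplane. We obtain
$M,r>0$ such that, for $\|z\|\le r$,
\[
d(z,A_i)\le\bigl(\ip{n_i}z+M\|z\|^{1+\nu}\bigr)_+\quad(i\in I_0),\qquad
z\in A_i\quad(i\notin I_0).
\]
Put $\hat c:=c+8M\|c\|^{1+\nu}\bar z$. For small $\delta_0$ we have
$\|\hat c\|\le2\|c\|\le r/2$. Let $z=\varepsilon u+\hat c$ and suppose first that
$\varepsilon\|u\|\le r/2$. Since
$\|z\|^{1+\nu}\le2\|\varepsilon u\|^{1+\nu}+8\|c\|^{1+\nu}$, we get
$d(z,A_i)\le\varepsilon\ip{n_i}u_++C\varepsilon^{1+\nu}$ for $i\in I_0$. Therefore
$f(z)\le\varepsilon^2f_0(u)+C\varepsilon^{2+\nu}$. The estimate follows from
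$f_0(u)-\ip vu+\gamma=0$ and $-\ip v{\hat c}\le C\|c\|^{1+\nu}$. The remaining values
of $\varepsilon$ are bounded away from zero and $F(z,\varepsilon)$ is bounded for
them, so it suffices to enlarge $C$.
\end{proof}

\begin{prop}\label{prop:upper}
Let $c\in K$ and $h\in K^\circ$ satisfy $\delta:=\|c\|+\|h\|\le\delta_0$. Then, for
all $x\in\cH$ and $q\ge1$,
\[
\|Q_q^{\cA}(b+x)-a-\tau_qu-c\|^2\le\|x-\tau_qu-c-h\|^2
+C(1+\|x\|)(e_q+\delta^{1+\nu}).
\]
\end{prop}

\begin{proof}
Let $(z^t)$ be the sequence \eqref{eq:sweep} with anchor $b+x=v+x$, and put
$u_t:=\varepsilon_tu+\hat c$ and $\rho_t:=\|z^{t+1}-x\|$. The point $z^{t+1}$
minimizes the $(1+\varepsilon_t)$-strongly convex function
\[
y\mapsto f(z^t)+\ip{\nabla f(z^t)}{y-z^t}+\tfrac12\|y-z^t\|^2
+\tfrac{\varepsilon_t}2\|y-v-x\|^2 .
\]
The sum of the first three terms lies between $f(y)$ and $f(y)+\frac12\|y-z^t\|^2$.
Moreover, $f(y)+\frac{\varepsilon_t}2\|y-v-x\|^2$ differs from
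$\varepsilon_t(F(y,\varepsilon_t)+\frac12\|y-x\|^2)$ by a constant. Comparing the
values at $z^{t+1}$ and $u_t$, and multiplying by
$2/(1+\varepsilon_t)=2(1-\tau_t)$, we obtain
\begin{multline}\label{eq:prox}
\|z^{t+1}-u_t\|^2\le(1-\tau_t)\|z^t-u_t\|^2\\
+\tau_t\bigl(\|x-u_t\|^2+2F(u_t,\varepsilon_t)-2F(z^{t+1},\varepsilon_t)-\rho_t^2\bigr).
\end{multline}

Set $\Delta_t:=\|z^t-u_t\|^2-\|x-u_t\|^2+2\ip hx$. Replacing $u_{t+1}$ by $u_t$ in
$\Delta_{t+1}$ changes it by at most $2\rho_t\|u_{t+1}-u_t\|$, which is at most
$C\tau_t^2\rho_t$ by regularity. Since $h\in K^\circ$, Lemma~\ref{lem:F}(i) gives
\[
\ip hx\le\delta\,d(x,K)\le\delta\rho_t+F(z^{t+1},\varepsilon_t)+C\delta\tau_t .
\]
With \eqref{eq:prox} and Lemma~\ref{lem:F}(ii), these facts yield
\begin{align*}
\Delta_{t+1}&\le(1-\tau_t)\Delta_t+\tau_t\bigl(2F(u_t,\varepsilon_t)+C\delta\tau_t
+C(\delta+\tau_t)\rho_t-\rho_t^2\bigr)\\
&\le(1-\tau_t)\Delta_t+C\tau_t(\tau_t^{1+\nu}+\delta^{1+\nu}),
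\end{align*}
where we maximized over $\rho_t$ and used $\nu\le1$. As $z^0=v+x$, we have
$|\Delta_0|\le C(1+\|x\|)$. Hence Lemma~\ref{lem:rec} gives
$\Delta_{q+1}\le C(1+\|x\|)e_q+C\delta^{1+\nu}$. Now
\[
\|z^{q+1}-u_{q+1}\|^2-\|x-u_{q+1}-h\|^2=\Delta_{q+1}-2\ip h{u_{q+1}}-\|h\|^2
\le\Delta_{q+1}+C(\tau_q^2+\delta^2).
\]
Finally, $\|u_{q+1}-\tau_qu-c\|\le C(\tau_q^2+\delta^{1+\nu})$ and
$\|z^{q+1}\|\le\|v+x\|$. So replacing $u_{q+1}$ by $\tau_qu+c$ on the left costs at
most $C(1+\|x\|)(\tau_q^2+\delta^{1+\nu})$. Since $\tau_q^2\le Ce_q$, the proof is
complete.
\end{proof}

\section{A lower estimate for one sweep}\label{sec:lower}

In this section and the next, the steering sequences need not be regular. Let $m\ge0$,
let $\alpha_1,\alpha_2$ be any positive weights, and write the points of $\R^{m+3}$ as
\[
z=(y,s,w),\qquad y\in\R^m,\quad s\in\R,\quad w=(w_1,w_2)\in\R^2 .
\]
Put $\bar w:=(0,1)$. Fix a convex $C^\infty$ function $\zeta:\R\to[0,\infty)$ which
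vanishes exactly on $(-\infty,0]$. We use two choices of an angle $\theta$ and an even
convex function $\psi$:
\begin{align*}
\text{(S)}\quad&\theta=\pi/8,&\psi(r)&=|r|^{1+\nu};\\
\text{(N)}\quad&\theta=\pi/2,&\psi(r)&=\sum_{j\ge1}\frac{2^{-j}}{q_j+1}\,\zeta(r^2-j^{-2}).
\end{align*}
Choice (S) will produce Slater points and choice (N) will not. In case (N), $\psi$ is
$C^\infty$ and positive away from $0$. It is a convex function of $r^2$ vanishing at
$0$, and only the terms with $j>k$ contribute to $\psi'(1/k)$. Consequently,
\begin{equation}\label{eq:flat}
r\psi'(r)\ge2\psi(r),\qquad (q_k+1)\psi'(1/k)\to0\qquad\text{in case (N)}.
\end{equation}

For $i=1,2$, let $n_i:=((-1)^i\sin\theta,\cos\theta)$, let $n_i^\perp\in\R^2$ be a unit
vector orthogonal to $n_i$, and define, for $s<5$,
\[
g_i(z):=\ip{n_i}w+(5-s)\psi(r),\qquad\text{where } r=\frac{\ip{n_i^\perp}w}{5-s}.
\]
The second term is a perspective function, so $g_i$ is convex. Its gradient is
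\begin{equation}\label{eq:grad}
\nabla g_i(z)=\bigl(0,\ r\psi'(r)-\psi(r),\ n_i+\psi'(r)n_i^\perp\bigr),
\end{equation}
and the middle component is nonnegative. Let $G_i$ be the closure of
$\{z\mid s<5,\ g_i(z)\le0\}$. It lies in the half-space $\ip{n_i}w\le0$, and a point
of $G_i$ stays in $G_i$ when $y$ is changed or $s$ is decreased. In case (N),
$G_1\cap G_2$ lies in $\{w=0\}$. In both cases,
\begin{equation}\label{eq:wedge}
z\in G_1\cap G_2\quad\Longrightarrow\quad w_2<0\ \text{ or }\ w=0 .
\end{equation}

In this section $T$, $f$ and $Q_q$ refer to the family $\{G_1,G_2\}$ and to
$\tau=\tau^{\cA}$. For $R\ge2$ put
\[
\Omega_R:=\{z\in B[0,R]\mid s\le4\},\qquad
X_R:=\{z\in\Omega_R\mid\|w-\bar w\|\le1/4\}.
\]
The map $P_{G_i}$ preserves $y$ and increases neither $s$ nor the norm. Hence sweeps
anchored in $\Omega_R$ stay there. For $z\in\Omega_R$ we have $(y,s,0)\in G_i$ and
\begin{equation}\label{eq:kkt}
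z-P_{G_i}z=\mu_i\nabla g_i(P_{G_i}z),\qquad
\kappa\,d(z,G_i)\le\mu_i\le d(z,G_i)\le\|w\| .
\end{equation}
Here and below $\kappa$ denotes positive constants which may depend on $R$ and on the
fixed data. For $z\in X_R$ we have $P_{G_1\cap G_2}z=(y,s,0)$. In case (S) this holds
because $1/4<\sin\theta$, so that $w$ is a positive combination of $n_1$ and $n_2$.

\begin{prop}\label{prop:lower}
For $x=(y,s,w)\in\Omega_R$, the point $Q_{q_k}(x)$ has the form $(y,s-\eta_k(x),w')$
with $\eta_k(x)\ge0$. On $X_R$ the functions $\eta_k$ tend uniformly to zero, and for
all large $k$ and all $x\in X_R$,
\[
\eta_k(x)\ge\kappa\,e_{q_k}\ \text{ in case \textup{(S)}},\qquad
\eta_k(x)\ge\frac1{8k}\ \text{ in case \textup{(N)}}.
\]
\end{prop}

\begin{proof}
From $x-z^{t+1}=(1-\tau_t)(x-z^t+\nabla f(z^t))$ we obtain
\begin{equation}\label{eq:sum}
x-Q_q(x)=\sum_{t=0}^q\Bigl(\prod_{l=t}^q(1-\tau_l)\Bigr)\nabla f(z^t).
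\end{equation}
For $z\in\Omega_R$, let $r_i$ be the value of $r$ in \eqref{eq:grad} at $P_{G_i}z$. Then
$\nabla_yf(z)=0$ and
\begin{equation}\label{eq:ds}
\partial_sf(z)=\sum_i\alpha_i\mu_i\bigl(r_i\psi'(r_i)-\psi(r_i)\bigr)\ge0,
\end{equation}
which proves the first assertion. As in Lemma~\ref{lem:basic}(i), $z^t$ and $Tz^t$
tend to $(y,s,0)$ uniformly for $x\in X_R$. Thus $\eta_k\to0$ uniformly on $X_R$.

\emph{Case (N).} Use $|\psi'(r)|\le\psi'(1/k)+kr\psi'(r)$ together with
\eqref{eq:flat}, \eqref{eq:kkt} and \eqref{eq:ds}. This gives
$|\partial_{w_2}f|\le R\psi'(1/k)+2k\,\partial_sf$ on $\Omega_R$. For $q=q_k$ with $k$
large, the $w_2$-component of \eqref{eq:sum} is at least $1/2$. Therefore
\[
\tfrac12\le R(q_k+1)\psi'(1/k)+2k\,\eta_k(x),
\]
and \eqref{eq:flat} gives the result.

\emph{Case (S).} Put $d_{\max}(z):=\max_id(z,G_i)$. We first show that
\begin{equation}\label{eq:force}
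\partial_sf(z)\ge\kappa\,d_{\max}(z)^{2+\nu}\qquad
\text{for } z=(y,s,w)\in\Omega_R\text{ with }\|w\|\le1.
\end{equation}
We may assume that $d_{\max}(z)=d(z,G_i)>0$. There is an index $j$ with
\[
|\ip{n_j^\perp}w|\ge\|w\|\sin\theta,\qquad d(z,G_j)\ge d_{\max}(z)\sin\theta .
\]
Indeed, if $j=i$ does not work, then $w$ makes an angle smaller than $\pi/8$ with
$n_i$ or with $-n_i$. The latter is excluded by
$0<g_i(z)\le\ip{n_i}w+|\ip{n_i^\perp}w|$. So the angle between $w$ and the other normal
$n_j$ lies in $(\pi/8,3\pi/8)$, and both inequalities follow, because
$d(z,G_j)\ge\ip{n_j}w$ and $\|w\|\ge d_{\max}(z)$. For this $j$, \eqref{eq:kkt} gives
\[
\|w\|\sin\theta\le|\ip{n_j^\perp}w|\le(5+R)|r_j|+2\|w\|\,|r_j|^\nu .
\]
One of the last two terms is at least half of the left side, and in either event
$|r_j|\ge\kappa\|w\|$. As $r\psi'(r)-\psi(r)=\nu|r|^{1+\nu}$, the $j$th term of
\eqref{eq:ds} yields \eqref{eq:force}.

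Next we show that the anchor keeps $z^{t+1}$ outside $G_1\cap G_2$. Choose $t_0$ such
that, for $t\ge t_0$ and $x\in X_R$, the $w$-component of $z^t$ has norm at most $1$ and
\[
\ip{\nabla g_i(Tz^t)}{x-Tz^t}\ge\tfrac12\qquad(i=1,2).
\]
This is possible because the left side converges uniformly to a limit which is at
least $\cos\theta-1/4>1/2$. Put $g:=\max\{g_1,g_2\}$. On $\Omega_R$ we have
$g(Tz)\ge\min\{g(z),0\}$. To see this, note that $Tz=z$ if $g(z)\le0$. Otherwise
$\|Tz-z\|\le d_{\max}(z)=d(z,G_i)$ for some $i$ with $z\notin G_i$, so $Tz$ is not an
interior point of $G_i$. By convexity, it follows that
\[
g(z^{t+1})\ge g(Tz^t)+\tau_t/2\ge\min\{g(z^t),0\}+\tau_t/2\qquad(t\ge t_0).
\]
Since $g(z^{t_0})\ge-1$ and $\sum\tau_t=\infty$, there is $t_1\ge t_0$, independent of
$x$, such that $g(z^{t+1})\ge\tau_t/2$ for $t\ge t_1$. The $g_i$ are Lipschitz on
$\Omega_R$, so $d_{\max}(z^{t+1})\ge\kappa\tau_t$ for these $t$. By \eqref{eq:sum} and
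\eqref{eq:force}, for $q=q_k>t_1$,
\[
\eta_k(x)\ge\kappa(1-\tau_q)\sum_{t=t_1}^{q-1}\tau_t^{2+\nu}\prod_{l=t+1}^{q-1}(1-\tau_l).
\]
Each of the $t_1$ terms of \eqref{eq:e} missing here is at most $\tau_{t_1}^{-2-\nu}$
times the term with $t=t_1$. Since $\sup_q\tau_q<1$, the result follows.
\end{proof}

\section{The accumulation points of the algorithm}\label{sec:acc}

For compact sets, Lemma~\ref{lem:basic}(iii) says that the accumulation points form a
continuum. We now show that this continuum is arbitrary.

\begin{thm}\label{thm:continuum}
Let $\tau^{\cA},\tau^{\cB}$ be any steering sequences, let $(q_k)$ be any schedule, and let
$\Gamma\subset\R^m$, $m\ge1$, be a continuum. There is a problem in $\R^{m+3}$, with
$\cA=\{A_1,A_2\}$, $\cB=\{B\}$ and compact sets, such that for every starting point the set
of accumulation points of $(a^k)$ is $\Gamma\times\{0\}$. Moreover:
\begin{enumerate}
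\item[(i)] The three sets can always be chosen to have $C^\infty$ boundaries.
\item[(ii)] If $D_\nu(\tau^{\cA})=\infty$, then the problem can be chosen to be
$\nu$-smooth, with $C^\infty$ boundaries when $\nu=1$.
\end{enumerate}
\end{thm}

\begin{proof}
Use choice (N) for (i) and choice (S) for (ii). In both cases the lower bounds of
Proposition~\ref{prop:lower} have an infinite sum. By scaling we may assume that
$\Gamma\subseteq B[0,1/2]$. By joining the points of finer and finer finite nets of
$\Gamma$ with finer and finer chains, we obtain a sequence $(p_n)_{n\ge1}$ in $\Gamma$
such that $p_{n+1}-p_n\to0$ and every point of $\Gamma$ is an accumulation point.

\emph{Step 1: a family of problems.} Write $\xi=(y,s)$ and put
\[
\ell_n(y):=4^{-n}(\|y-p_n\|^2-4),\qquad
L_n:=\{\xi\mid\|y\|\le1,\ \ell_n(y)\le s\le0\}.
\]
On the unit ball, $-1\le\ell_1<\ell_2<\dots<0$. The coordinate $s$ has the unique
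minimizer $\xi_n^*:=(p_n,-4^{1-n})$ on $L_n$. Let $\Lambda$ be the set of sequences
$\lambda$ with $\lambda_1=1/2$ and $0\le\lambda_n\le2^{-n}$, which is compact in the
product topology. For $\lambda\in\Lambda$ define the convex $C^\infty$ function
\[
\phi_\lambda(\xi):=\zeta(\|y\|^2-1)+\zeta(s)+\sum_{n\ge1}\lambda_n\zeta(\ell_n(y)-s).
\]
Its zero set $L(\lambda)$ is the intersection of those $L_n$ for which $\lambda_n>0$.
Let $\chi(z):=M\zeta(\|z\|^2-9)$, with $M$ so large that $\chi>4$ when $\|z\|=4$, and set
\[
A_i:=\{z\in B[0,4]\mid g_i+\chi\le0\},\qquad
B_\lambda:=\{z\in B[0,4]\mid1+\phi_\lambda-w_2+\chi\le0\}.
\]
The defining functions are convex, are positive when $\|z\|=4$, and equal $-1$ at
$(0,0,-n_i)$ and $(0,0,2\bar w)$, respectively. So their gradients do not vanish on the
boundaries, which therefore have the stated smoothness. In case (S), $(0,0,-r\bar w)$ is
an interior point of $A$ for small $r>0$. The function $\phi_\lambda$ depends continuously
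on $\lambda$, uniformly on bounded sets, and $(0,0,2\bar w)$ is a common Slater point. Hence
$B_\lambda$ is Hausdorff continuous in $\lambda$. Thus $P_{B_\lambda}z$ is jointly continuous
in $(\lambda,z)$, and each iterate depends continuously on $\lambda$.

By \eqref{eq:wedge}, the distance between $A$ and $B_\lambda$ is $1$, and
$E=L(\lambda)\times\{\bar w\}$. The set $X_2$ is a neighborhood of $L_1\times\{\bar w\}$.
On $B[0,2]$ we have $P_{A_i}=P_{G_i}$, so Proposition~\ref{prop:lower} applies to
$Q^{\cA}_q$ on $X_2$. All iterates lie in $B[0,\max\{4,\|b^0\|\}]$.

\emph{Step 2: localization.} Fix $b^0$ and positive $\lambda_1,\dots,\lambda_n$. We claim
that $d(b^k,L_n\times\{\bar w\})\to0$ uniformly in the other entries of $\lambda$.
Otherwise this distance stays bounded away from zero along some indices $k_i\to\infty$ and
parameters converging to some $\lambda^*$. By Lemma~\ref{lem:basic}(i), \eqref{eq:single}
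and continuity, any fixed number of steps preceding $k_i$ are then steps of
$P_{B_{\lambda^*}}P_A$ with errors tending to zero. This contradicts
Lemma~\ref{lem:basic}(ii), since $L(\lambda^*)\subseteq L_n$.

By \eqref{eq:single}, the claim also holds for $P_{B_\lambda}a^k$ in place of $b^k$. Let
$\xi^k=(y^k,s^k)$ and $\hat\xi^k=(\hat y^k,\hat s^k)$ be the $\xi$-components of $b^k$ and
$P_{B_\lambda}a^k$. There is thus an $N$, independent of
$\lambda_{n+1},\lambda_{n+2},\dots$, such that for $k\ge N$,
\begin{equation}\label{eq:loc}
b^k\in X_2,\qquad\|P_{B_\lambda}a^k\|<3,\qquad\hat s^k>\ell_j(\hat y^k)\ \text{ for all }j<n .
\end{equation}
For such $k$, the $\xi$-component of $a^k$ is $\bar\xi^k:=(y^k,s^k-\eta_k)$, where
$\eta_k:=\eta_k(b^k)$ satisfies $\eta_k\to0$ and $\sum\eta_k=\infty$. The optimality
condition for $P_{B_\lambda}a^k$ and \eqref{eq:single} give
\begin{equation}\label{eq:Bstep}
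\bar\xi^k-\hat\xi^k\in[0,\infty)\,\nabla\phi_\lambda(\hat\xi^k),\qquad
\xi^{k+1}\in[\bar\xi^k,\hat\xi^k].
\end{equation}

\emph{Step 3: the drift selects the lowest point.} Let
$\lambda=\lambda^{(n)}:=(\lambda_1,\dots,\lambda_n,0,0,\dots)$. We show that
$b^k\to(\xi_n^*,\bar w)$. As $\xi_n^*$ minimizes $\phi_\lambda$, we have
$\ip{\nabla\phi_\lambda(\hat\xi^k)}{\hat\xi^k-\xi_n^*}\ge0$. So \eqref{eq:Bstep} implies
\[
\|\xi^{k+1}-\xi_n^*\|^2\le\|\bar\xi^k-\xi_n^*\|^2
=\|\xi^k-\xi_n^*\|^2-2\eta_k(s^k+4^{1-n})+\eta_k^2 .
\]
Let $r>0$. Since $d(\xi^k,L_n)\to0$, there is $\kappa>0$ such that, for large $k$, the
inequality $\|\xi^k-\xi_n^*\|\ge r$ implies $s^k+4^{1-n}\ge\kappa\ge\eta_k$. At such a step
the squared distance from $\xi_n^*$ falls by at least $\kappa\eta_k$. At any other step the
distance grows by at most $\eta_k$. Hence $\limsup\|\xi^k-\xi_n^*\|\le r$, as required.

\emph{Step 4: passing to the next point.} Let $\lambda=\lambda^{(n+1)}$, with any admissible
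$\lambda_{n+1}$, and keep the $N$ of Step~2. By \eqref{eq:loc} and \eqref{eq:Bstep}, for $k\ge N$,
\[
y^k-\hat y^k=c_0\hat y^k+c_1(\hat y^k-p_n)+c_2(\hat y^k-p_{n+1}),
\]
where $c_0,c_1,c_2\ge0$, and $c_0=0$ if $\|\hat y^k\|\le1$. Thus $\hat y^k$ is a convex
combination of $y^k,0,p_n,p_{n+1}$. If $\|y^k\|\le1$, it follows that $c_0=0$, and so
\begin{equation}\label{eq:hull}
y^{k+1}\in\operatorname{conv}\{y^k,p_n,p_{n+1}\}.
\end{equation}

\emph{Step 5: the choice of $\lambda$.} Let $(x_j)_{j\ge1}$ be dense in $\R^{m+3}$, and
write $b^k(\lambda,x)$ for the iterates starting at $x$. Given positive
$\lambda_1,\dots,\lambda_n$, use Step~3 to choose $N_n>N_{n-1}$ (with $N_0:=0$), larger than
the $N$ of Step~2 for $b^0=x_1$, such that
\[
\|b^{N_n}(\lambda^{(n)},x_j)-(\xi_n^*,\bar w)\|\le2^{-n}\qquad(j\le n).
\]
Then choose $\lambda_{n+1}\in(0,2^{-n-1}]$ so small that
\[
\|b^k(\lambda^{(n+1)},x_j)-b^k(\lambda^{(n)},x_j)\|\le2^{-n}\qquad(k\le N_n,\ j\le n).
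\]
This defines $\lambda\in\Lambda$, and we take $B:=B_\lambda$. By telescoping and continuity,
\begin{equation}\label{eq:tele}
\|b^k(\lambda,x_j)-b^k(\lambda^{(n)},x_j)\|\le2^{1-n}\qquad(k\le N_n,\ j\le n).
\end{equation}

For $n\ge2$, the $y$-component of $b^{N_n}(\lambda^{(n+1)},x_1)$ is within $2^{1-n}$ of $p_n$,
and so lies in the unit ball. Apply \eqref{eq:hull} repeatedly to that orbit, and then use
\eqref{eq:tele} with $n+1$ in place of $n$. The $y$-component of $b^k(\lambda,x_1)$ then satisfies
\[
\|y^k-p_n\|\le3\cdot2^{-n}+\|p_{n+1}-p_n\|\qquad(N_n\le k\le N_{n+1}).
\]
So the accumulation points of $(y^k)$ are exactly the points of $\Gamma$. Since $s=0$ on
$L(\lambda)$, Lemma~\ref{lem:basic}(iii) proves the theorem for $b^0=x_1$.

Finally, $\|b^{N_n}(\lambda,x_j)-b^{N_n}(\lambda,x_1)\|\le6\cdot2^{-n}$ for $n\ge j$. The
distance between two orbits never increases, so $b^k(\lambda,x_j)-b^k(\lambda,x_1)\to0$. By
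density and nonexpansivity, the same holds with any starting point in place of $x_j$.
\end{proof}

Without compactness, the existence of best approximation pairs does not even keep the
iterates bounded.

\begin{prop}\label{prop:unbounded}
For any steering sequences and any schedule, there is a problem in $\R^3$ which has best
approximation pairs and for which $(b^k)$ is unbounded when $b^0=0$.
\end{prop}

\begin{proof}
Take $m=0$, choice (N), $\cA=\{G_1,G_2\}$ and the single set $B=\{z\mid w_2\ge1\}$. Then
$E=\{(s,\bar w)\mid s\le5\}$. The sweeps for $B$ preserve $s$, so $s^{k+1}=s^k-\eta_k(b^k)\le0$.
If $(b^k)$ were bounded, then by Lemma~\ref{lem:basic}(iii) it would eventually lie in some
$X_R$. Proposition~\ref{prop:lower} would then give $s^k\to-\infty$, a contradiction.
\end{proof}

\section{The criterion for convergence}\label{sec:conv}

\begin{thm}\label{thm:main}
Let $\nu\in(0,1]$, let $\tau^{\cA}$ and $\tau^{\cB}$ be regular steering sequences, and let
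$(q_k)$ be a schedule. The following are equivalent.
\begin{enumerate}
\item[(i)] For every $\nu$-smooth problem, in every Euclidean space, and every starting point,
$(a^k,b^k)$ converges to a best approximation pair.
\item[(ii)] For every $\nu$-smooth problem with compact sets in $\R^4$, the sequence
$(a^k,b^k)$ converges for at least one starting point.
\item[(iii)] $D_\nu(\tau^{\cA})<\infty$ and $D_\nu(\tau^{\cB})<\infty$.
\end{enumerate}
The implication \textup{(ii)$\Rightarrow$(iii)} does not need regularity. When $\nu=1$, it is
enough to assume \textup{(ii)} for $C^\infty$ boundaries.
\end{thm}

\begin{proof}
Clearly (i) implies (ii). If $D_\nu(\tau^{\cA})=\infty$, then Theorem~\ref{thm:continuum}(ii)
with $\Gamma=[0,1]$ contradicts (ii). If $D_\nu(\tau^{\cB})=\infty$, interchange the two families
and regard $a^0$ as the starting point. This replaces $q_k$ by $q_{k+1}$ in the sweeps for the
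family with one set. The proof of Theorem~\ref{thm:continuum} is unaffected, since it uses only
that these sweeps have the form \eqref{eq:single} with coefficients tending to zero. So (ii)
implies (iii).

Assume (iii), and let $(a,b)$ be any best approximation pair of a $\nu$-smooth problem. Let $K,u$
be as in Section~\ref{sec:upper}, and let $K',u'$ be the corresponding objects for $\cB$ at $b$.
The cone $K-K'$ is polyhedral, hence closed, and its polar is $K^\circ\cap(-K'^\circ)$. Moreau's
decomposition of a vector along a closed convex cone and its polar gives
\[
-u=c_1-c_1'+h_1,\qquad u'=c_2-c_2'+h_2,
\]
with $c_i\in K$, $c_i'\in K'$ and $h_i\in K^\circ\cap(-K'^\circ)$. Put
$\sigma_k:=\tau^{\cA}_{q_k}$, $\sigma_k':=\tau^{\cB}_{q_k}$ and
\[
(c^k,c'^k,h^k):=\sigma_k(c_1,c_1',h_1)+\sigma_k'(c_2,c_2',h_2).
\]
Define the comparison points
\[
\tilde a^k:=a+\sigma_ku+c^k,\qquad\tilde b^k:=b+\sigma_k'u'+c'^k .
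\]
By construction, $(\tilde b^k-b)-(\tilde a^k-a)=h^k$. For large $k$, apply
Proposition~\ref{prop:upper} to $\cA$ with $(c^k,h^k)$, and to $\cB$ with $(c'^k,-h^k)$. These
vectors have norm $O(\sigma_k+\sigma_k')$. By Lemma~\ref{lem:rec} and (iii), there is therefore a
summable sequence $\omega_k\ge0$ such that
\begin{align*}
\|a^k-\tilde a^k\|^2&\le\|b^k-\tilde b^k\|^2+\omega_k(1+\|b^k-b\|),\\
\|b^{k+1}-\tilde b^k\|^2&\le\|a^k-\tilde a^k\|^2+\omega_k(1+\|a^k-a\|).
\end{align*}
Here $\|a^k-a\|\le\|b^k-a\|$ and $\tilde b^k\to b$. Moreover,
$\sum_k\|\tilde b^{k+1}-\tilde b^k\|<\infty$, because steering sequences have bounded variation and
$(q_k)$ is nondecreasing. Hence $r_k:=\|b^k-\tilde b^k\|$ satisfies, for large $k$,
\[
1+r_{k+1}^2\le(1+\omega_k')(1+r_k^2)
\]
with a summable sequence $\omega_k'\ge0$. It follows that $r_k$ has a finite limit, and so does
$\|b^k-b\|$.

This holds for every $b\in E$. In particular $(b^k)$ is bounded, and by Lemma~\ref{lem:basic}(iii)
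it has an accumulation point $b^*\in E$. Taking $b=b^*$ shows that $b^k\to b^*$. Then
$a^k\to P_Ab^*$, and $(P_Ab^*,b^*)$ is a best approximation pair.
\end{proof}

\begin{cor}\label{cor:power}
Let $\tau^{\cA}_t=\tau^{\cB}_t=c(t+t_0)^{-p}$, where $0<p\le1$, $t_0>0$ and $0<c<t_0^p$. With the
schedule $q_k=k$, the algorithm converges on all $\nu$-smooth problems if and only if
\[
\frac1{1+\nu}<p<1,\qquad\text{or}\qquad p=1\ \text{ and }\ c>1 .
\]
With $\tau_t=1/(t+2)$ and an arbitrary schedule, it converges on all $\nu$-smooth problems if and
only if $\sum_k1/(q_k+1)<\infty$.
\end{cor}

\begin{proof}
These steering sequences are regular. If $p<1$, then $\tau_t/\tau_{t+1}=1+o(\tau_t)$, so
$r_t:=e_t/\tau_t^{1+\nu}$ satisfies $r_{t+1}-1=(1-\tau_t+o(\tau_t))(r_t-1)+o(\tau_t)$. Hence
$r_t\to1$ and $e_q\asymp q^{-p(1+\nu)}$. If $p=1$, then the product in \eqref{eq:e} is comparable to
$((t+1)/q)^c$, so $e_q\asymp q^{-c}\sum_{t=1}^qt^{c-2-\nu}$. This is of order
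$q^{-\min\{c,1+\nu\}}$, with an extra factor $\log q$ when $c=1+\nu$. Now apply
Theorem~\ref{thm:main}.
\end{proof}

\section{Concluding remarks and open questions}\label{sec:end}

Among power laws with $q_k=k$, the sequences $c/(t+t_0)$ with $c>1$ are the only ones which work
for all $\nu\in(0,1]$. Replacing $1/(t+2)$ by $2/(t+3)$ thus secures convergence on all these
problems without any additional projections. With $1/(t+2)$, Step~3 in the proof of
Theorem~\ref{thm:continuum} shows that the algorithm can forget its starting point and select one
pair out of a full-dimensional family in the variables $(y,s)$, even when it is started at another
solution. Exact alternating projections never leave a solution.

Three questions remain. We do not know whether $2/(t+3)$ with $q_k=k$ suffices under Slater's
condition alone, with no smoothness of the boundaries. We do not know whether regularity can be
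removed from the implication (iii)$\Rightarrow$(i) of Theorem~\ref{thm:main}. Finally, our examples
use curved sets and simultaneous sweeps, so they do not decide whether the growth condition of
\cite{ACJ} is needed for polyhedra and sequential sweeps.

\end{document}
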